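# SHAPES AND OSCILLATIONS OF THE INFEASIBLE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Roos refuted the conjecture $\bar\kappa(\zeta)=1$ by choosing one point of an infeasible central path in advance and fitting a linear optimization problem to it. We ask how much of the path can be chosen in advance, and how many variables $n$ this takes. We assume that the starting point $\zeta e$ dominates an optimal pair, scale $\zeta$ to 1, and let the path parameter $\nu$ range over an interval $[a,2a]$ with $a\le 1/4$. We give an explicit functional $\Phi$ that is at most $9n$ on every coordinate of the path. Conversely, every positive function $\gamma$ with finite $\Phi(\gamma)$ is such a coordinate, up to relative error $\delta$, for some $n=O(\delta^{-2}\Phi(\gamma)\log^3 2K)$, where $K=\max\gamma/\min\gamma$. We also determine how often the conjecture can fail and recover on such an interval. If $1\le\alpha\le\beta/2$ and $\beta$ is at most a small multiple of $\sqrt n$, the largest possible number of passages of $\kappa(\zeta,\nu)$ between the levels $\alpha$ and $\beta$ is of exact order $\sqrt n\,\alpha/\beta$.

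**Key words.** linear optimization, infeasible interior-point method, central path, inverse problem

**AMS subject classifications.** 90C05, 90C31, 90C51

## 1. Introduction

Let $A\in R^{m\times n}$ have rank $m$. We study the pair of LO (linear optimization) problems

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.$$

We write $e$ for the all-one vector and take products and quotients of vectors componentwise. Given $\zeta>0$, call the problem *admissible* if some optimal triple $(x^*,y^*,s^*)$ has $x^*\le\zeta e$ and $s^*\le\zeta e$. For each $\nu\in(0,1]$ the system

$$b-Ax=\nu(b-A\zeta e),\qquad c-A^Ty-s=\nu(c-\zeta e),\qquad xs=\nu\zeta^2e,\qquad x,s>0 \tag{1.1}$$

then has exactly one solution $(x(\nu),y(\nu),s(\nu))$ [7]. These solutions form the *infeasible central path*, which the full-Newton step algorithm of Roos [7] follows. His analysis depends on

$$\kappa(\zeta,\nu)=\frac{\sqrt{\|x(\nu)\|^2+\|s(\nu)\|^2}}{\zeta\sqrt{2n}}$$

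and on its maximum $\bar\kappa(\zeta)$ over $\nu$. Dividing $b$ and $c$ by $\zeta$, we take $\zeta=1$ from now on and write $\kappa(\nu)$.

Roos proved that $\kappa\le\sqrt{2n}$ and conjectured that $\kappa\le1$. Gu and Roos [4] showed that $\kappa$ can have order $\sqrt n$. They fixed one value of $\nu$, chose $x(\nu)$ and $s(\nu)$, and only then produced $A$, $b$ and $c$. This suggests two questions. Which functions of $\nu$ can be prescribed in this way with $n$ variables? And how often can a single path repeat their example?

Several particular ill-behaved paths are known. The ordinary central path can visit all vertices of a Klee–Minty cube [2], can have exponential total curvature [1], and in convex optimization can oscillate with infinite variation [3]. Without a barrier, every continuous piecewise affine function is a linear image of the solution of a parametric LO problem [5]. These results do not concern (1.1), where admissibility restricts the path. For that path we know of no realization result beyond the one-point construction of [4].

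We answer both questions for one halving of $\nu$. Fix $0<a\le1/4$ and put $J=[a,2a]$. Functions on $J$ are also regarded as functions of $t=\nu/a\in[1,2]$, and a prime means $d/dt$. For $u,v\in R^k_{++}$ and continuous $\gamma:J\to R^k_{++}$ define

$$\Delta(u,v)=\sum_{i=1}^k\frac{(u_i-v_i)^2}{u_iv_i},\qquad V(\gamma)=\sup_{1\le t_0<\dots<t_r\le2}\ \sum_{j=1}^r\frac{\Delta(\gamma(t_j),\gamma(t_{j-1}))}{t_j-t_{j-1}},$$

$$\Phi(\gamma)=k+\max_{\nu\in J}\sum_{i=1}^k\Big(\gamma_i+\frac{\nu}{\gamma_i}\Big)+V(\gamma).$$

The letter $C$ denotes absolute constants, which in particular do not depend on $a$.

**Theorem 1.1.** *Let $0<\delta\le1/2$.*

(i) *If $\gamma$ consists of $k$ coordinates of $x(\nu)$ for an admissible problem with $n$ variables, then $\Phi(\gamma)\le9n$.*

(ii) *Let $\gamma:J\to R_{++}$ have finite $\Phi(\gamma)$, and let $K=\max\gamma/\min\gamma$. There is an admissible problem with*
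$$n\le C\delta^{-2}\,\Phi(\gamma)\log^3(2K)$$
*variables for which $|x_1-\gamma|\le\delta\gamma$ on $J$.*

(iii) *Let $\gamma:J\to R^k_{++}$ have finite $\Phi(\gamma)$, and let $\max\gamma_i\le K\min\gamma_i$ for all $i$. There is an admissible problem with $n\le C\delta^{-2}\Phi(\gamma)K\log^3(2K)$ variables for which $|x_i-\gamma_i|\le\delta\gamma_i$ on $J$ for all $i\le k$.*

At fixed accuracy, then, the bound in (i) is the only obstruction. This holds up to a constant factor for curves with bounded $K$, and up to a polylogarithmic factor for every single coordinate.

For example, a constant $\gamma\ge1$ has $\Phi$ of order $\gamma$. This gives a coordinate of order $n$, as in [4], on all of $J$. A function that rises linearly from 1 to 2 on a $t$-interval of length $1/n$, and is otherwise constant, has $\Phi$ of order $n$. Such behavior is impossible on an ordinary central path with $O(n)$ variables, where $\|d\log x/d\log\mu\|=O(\sqrt n)$.

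The quantity $\kappa$ involves all coordinates, including the auxiliary ones, and needs a separate treatment. Say that $\kappa$ *crosses $[\alpha,\beta]$ $r$ times* if there are points $\nu_0<\dots<\nu_r$ in $J$ at which it is alternately $\le\alpha$ and $\ge\beta$, starting with either.

**Theorem 1.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\ge1$ and $2\alpha\le\beta\le c_0\sqrt n$. The largest number of crossings of $[\alpha,\beta]$, over all admissible problems with $n$ variables, lies between $c_0\sqrt n\,\alpha/\beta$ and $C\sqrt n\,\alpha/\beta$.*

So during one halving of $\nu$, the conjectured inequality $\kappa\le1$ can fail by a factor 2 and recover on the order of $\sqrt n$ times. A failure of order $\sqrt n$ followed by recovery can occur only a bounded number of times.

Section 2 proves the upper bounds. Section 3 constructs the basic building block, and Sections 4 and 5 complete the proofs of the two theorems.

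We use two classical facts. The first is the Hardy–Littlewood inequality $\|\mathcal Mf\|_2\le C\|f\|_2$, where $\mathcal Mf(t)$ is the supremum of the averages of $|f|$ over intervals containing $t$ [8]. The second is due to F. Riesz [6]: if the sums $\sum_j\|\phi(t_j)-\phi(t_{j-1})\|^2/(t_j-t_{j-1})$ are bounded, then $\phi$ is absolutely continuous and their supremum is $\int\|\phi'\|^2$. We apply it to $\phi=\log\gamma$. Since $u^2\le 2\cosh u-2\le u^2\exp|u|$, a curve with finite $V(\gamma)$ and $\max\gamma_i\le K\min\gamma_i$ satisfies

$$\int_1^2\|\gamma'/\gamma\|^2dt\ \le\ V(\gamma)\ \le\ K\int_1^2\|\gamma'/\gamma\|^2dt. \tag{1.2}$$

## 2. Upper bounds

Put $\bar x=e-x^*$, $\bar s=e-s^*$, $p=x^*+\nu\bar x$ and $q=s^*+\nu\bar s$. By (1.1), $x-p$ lies in the null space of $A$ and $s-q$ lies in its row space. As in [4], it follows that

$$q^Tx+p^Ts=n\nu+p^Tq,\qquad p^Tq=\nu(1-\nu)e^T(x^*+s^*)+n\nu^2. \tag{2.1}$$

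Complementarity gives $x^*+s^*\le e$, so $p^Tq\le n\nu$. Since $p,q\ge\nu e$, we recover the known estimate [7]

$$e^T(x+s)\le2n. \tag{2.2}$$

In particular, $\psi=\bar s^Tx+\bar x^Ts$ takes its values in $[0,2n]$.

We next apply orthogonality to two points of the path, as is done for the ordinary central path in [9]. Let $\hat\nu<\nu$ lie in $J$, mark values at $\hat\nu$ by a hat, and put $\tau=\nu-\hat\nu$. The vectors $x-\hat x-\tau\bar x$ and $s-\hat s-\tau\bar s$ are orthogonal. Hence

$$-(x-\hat x)^T(s-\hat s)=\tau^2\bar x^T\bar s-\tau(\psi-\hat\psi)\le n\tau^2-\tau(\psi-\hat\psi).$$

For positive numbers $u,v$ we have

$$1-v/u\le\sqrt{\Delta(u,v)}. \tag{2.3}$$

With $\Delta_i=\Delta(x_i,\hat x_i)$, the relations $xs=\nu e$ and $\hat x\hat s=\hat\nu e$ therefore give

$$-(x_i-\hat x_i)(s_i-\hat s_i)=\hat\nu\Delta_i-\tau\Big(1-\frac{\hat x_i}{x_i}\Big)\ge a\Delta_i-\tau\sqrt{\Delta_i}\ge\frac a2\Delta_i-\frac{\tau^2}{2a}.$$

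Sum over $i$, multiply by $2/\tau$, and use $\tau=a(t-\hat t)$ and $1+2a\le2$. The result is

$$\frac{\Delta(x,\hat x)}{t-\hat t}\le2\big[(nt-\psi)-(n\hat t-\hat\psi)\big]. \tag{2.4}$$

Thus $nt-\psi$ is nondecreasing, and its total increase on $J$ is at most $3n$. Summing (2.4) over a partition gives $V(x)\le6n$. Together with (2.2) and $k\le n$, this proves Theorem 1.1(i).

Now let $v=(x,s)$ and $S=e^T(x+s)$. By symmetry $V(s)\le 6n$, so $V(v)\le12n$. The total variation of $\psi$ on $J$ is at most $4n$. By (2.1),

$$S=(1-\nu)\psi+n\nu+p^Tq,$$

so the total variation of $S$ on $J$ is at most $Cn$.

Take two points of the path, in either order, with $\|v\|\le\alpha\sqrt{2n}$ and $\|\hat v\|\ge\beta\sqrt{2n}$. Since $0<\hat v\le v+(\hat v-v)_+$, inequality (2.3) yields

$$(\beta-\alpha)\sqrt{2n}\le\|(\hat v-v)_+\|_1=\hat S-S+\|(v-\hat v)_+\|_1\le|\hat S-S|+\alpha\sqrt{2n}\,\sqrt{\Delta(v,\hat v)}.$$

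We add these inequalities over $r$ consecutive crossings. By the Cauchy–Schwarz inequality, the terms $\sqrt{\Delta(v,\hat v)}$ sum to at most $\sqrt{V(v)}\le\sqrt{12n}$. Hence $r\beta\sqrt n\le C\alpha n$, which is the upper bound in Theorem 1.2.

## 3. Generators

Like Gu and Roos, we specify a problem through $x^*$ and the null space of $A$. A *form* in the variables $h\in R^d$ is a function

$$\ell_i(\nu,h)=\nu+(1-\nu)x_i^*+B_ih,\qquad 0\le x^*_i\le1,$$

where $B_i$ is a row vector. The *potential* of a list of forms is $\sum_i(\ell_i-\log\ell_i)$. It is $+\infty$ if some $\ell_i\le0$.

**Lemma 3.1.** *Let $n>d$ forms be given whose rows $B_i$ span $R^d$. Their potential has a unique minimizer $h(\nu)$, which is continuous in $\nu$, and there is an admissible problem with $x_i(\nu)=\ell_i(\nu,h(\nu))$ for all $i$. The forms that occur at least $R$ times in the list contribute at most $4n^2/R$ to $\|x\|^2+\|s\|^2$.*

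*Proof.* The potential is finite at $h=0$ and has compact sublevel sets and a positive definite Hessian. This gives existence, uniqueness and continuity of $h(\nu)$.

Let $B$ have rows $B_i$. Choose $A$ of full row rank with null space equal to the range of $B$, and put $b=Ax^*$ and $c=0$. Then $(x^*,0,0)$ is optimal. The vector $x=\ell(\nu,h(\nu))$ satisfies the first equation of (1.1). With $s=\nu e/x$, stationarity reads $B^T(\nu e-s)=0$, which gives the second.

A form occurring $r\ge R$ times contributes $r(x_i^2+s_i^2)\le(r(x_i+s_i))^2/R$. The last claim now follows from (2.2). ∎

A list can be padded with copies of the constant form 1. This leaves $h(\nu)$ unchanged and adds coordinates with $x_i=1$ and $s_i=\nu$.

We now build a list that holds a linear function of $h$ near a prescribed function of $\nu$, even when other forms pull on it. Two ingredients are borrowed. Writing the target as a difference of concave piecewise affine functions is the device of [5], and steering a path by repeating constraints is that of [2]. The work lies in keeping the problem admissible and the list short.

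**Lemma 3.2.** *Let $\theta>0$ be absolutely continuous on $J$, let $\theta_0=\min\theta$, and suppose that*

$$E(\theta)=\int_1^2\Big[\big(\sqrt{\theta/\theta_0}\big)'\Big]^2dt<\infty .$$

*Let $\sigma\in\{0,1,2\}$, $0<\delta\le1/2$, and let $R$ be a positive integer. There is a list of at most $CR\delta^{-2}(1+E(\theta)+a/\theta_0)$ forms in two variables $h_+,h_-$, each occurring at least $R$ times, whose rows span $R^2$ and whose potential $F$ has the following property. There are a function $\xi=\Lambda(h_+-h_-)$ with $\Lambda>0$ and, for each $\nu\in J$, a closed rectangle on which*

$$|\sigma\nu+\xi-\theta(\nu)|\le\delta\theta(\nu). \tag{3.1}$$

*On the two upper sides of the rectangle $F=+\infty$. At the lower corner $F$ is finite. On the side where $h_\pm$ is smallest, $\partial F/\partial h_\pm<-\Lambda R/(\delta\theta_0)$ wherever $F$ is finite.*

We call this list a *generator* for $\theta$, and $\xi$ its *output*.

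*Proof.* Put $\eta=\delta/9$, $g=\theta/\theta_0$, $\rho=\sqrt g$ and $E=E(\theta)$. Then $1\le g\le2+2E$. Choose $1=t_0<\dots<t_r\le2$ so that $|\rho'|$ has integral $\eta$ between consecutive points and integral less than $\eta$ over $[t_r,2]$. Thus $r\le\sqrt E/\eta$. Define

$$\omega=\frac8\eta(\mathcal M\rho')^2,\qquad \Psi=\int_1^2\omega\le\frac{CE}\eta,\qquad T_j(t)=\int_1^{t_j}(\tau-t)\,\omega(\tau)\,d\tau,\qquad T=\min_jT_j .$$

Each $T_j$ is affine, with slope in $[-\Psi,0]$ and $T_j(0)\ge0$. Also $|T_j|\le\Psi$ on $[1,2]$.

Fix $t\in[1,2]$ and let $l$ be the largest index with $t_l\le t$. Put $d_j=l-j$ for $j\le l$ and $d_j=j-l-1$ for $j>l$. Each value of $d_j$ occurs at most twice. For $j<l$ we have $\mathcal M\rho'\ge\eta d_j/(t_l-t_j)$ on $[t_j,t_l]$, and so

$$T_j(t)-T_l(t)=\int_{t_j}^{t_l}(t-\tau)\,\omega(\tau)\,d\tau\ge4\eta d_j^2 .$$

For $j>l+1$ the same estimate holds for $T_j-T_{l+1}$. Hence

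$$T_j(t)-T(t)\ge4\eta d_j^2\quad\text{for all }j. \tag{3.2}$$

Moreover $|\rho(t_j)-\rho(t)|\le\eta(d_j+1)$. Using $2\rho(d_j+1)\le g+(d_j+1)^2$, we get

$$|g(t_j)-g(t)|\le2\rho(t)\eta(d_j+1)+\eta^2(d_j+1)^2\le4\eta g(t)+3\eta d_j^2. \tag{3.3}$$

Put $\bar\sigma=\sigma a/\theta_0$ and $M=4(\Psi+2\max g+2\bar\sigma)$. The affine functions

$$\lambda_j^-(t)=\frac{1+t}4+\frac{T_j(t)}M,\qquad \lambda_j^+(t)=\lambda_j^-(t)+\frac{g(t_j)-\bar\sigma t}M$$

have nonnegative slope and are positive at $t=0$. Therefore

$$\frac{\lambda_j^\pm(\nu/a)-h_\pm}{\lambda_j^\pm(1/a)},\qquad 0\le j\le r, \tag{3.4}$$

are forms. The list consists of $R$ copies of each of them and $RN$ copies of each of the two forms $\nu+ah_\pm$, where $N=\lceil72M/\eta\rceil$. Its length $2R(r+1+N)$ obeys the stated bound.

Let $\Lambda=M\theta_0$, $u_-=(1+t)/4+T/M$ and $u_+=u_-+(g-\bar\sigma t)/M$. The rectangle is

$$-5\eta g\le M(h_\pm-u_\pm)\le4\eta g .$$

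On it $|M(h_+-h_-)-g+\bar\sigma t|\le9\eta g$, which is (3.1). The choice of $M$ also gives $|h_\pm-(1+t)/4|\le1/4$, so $1/4\le h_\pm\le1$.

An index $j$ with $T_j(t)=T(t)$ has $d_j=0$ by (3.2). For this index $M(\lambda_j^\pm-u_\pm)\le4\eta g$ by (3.3), so $F=+\infty$ on the upper sides.

For every $j$, (3.2) and (3.3) give $M(\lambda_j^\pm-u_\pm)\ge\eta d_j^2-4\eta g$. On the lower side for $h_\pm$ we thus have $\lambda_j^\pm-h_\pm\ge\eta(1+d_j^2)/M$. So $F$ is finite at the lower corner. Since $2\sum_{d\ge0}(1+d^2)^{-1}<5$, on that side

$$\frac{\partial F}{\partial h_\pm}\le RN\Big(a-\frac1{t+h_\pm}\Big)+R\sum_j\frac1{\lambda_j^\pm-h_\pm}<-\frac{RN}{12}+\frac{5RM}\eta\le-\frac{RM}{\eta}\le-\frac{\Lambda R}{\delta\theta_0}.\qquad∎$$

Generators are combined as follows. Take several of them, in disjoint pairs of variables. Add further forms that depend on these pairs only through the outputs, and possibly on some new *free* variables, in such a way that Lemma 3.1 applies. Let $G$ be the potential of the further forms.

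**Lemma 3.3.** *Fix $\nu\in J$. Suppose that, whenever all outputs satisfy (3.1),*

(a) *$G$ is finite for some value of the free variables;*

(b) *wherever $G$ is finite and stationary in the free variables, $|\partial G/\partial\xi|\le R/(\delta\theta_0)$ for each generator.*

*Then all outputs satisfy (3.1) at $h(\nu)$.*

*Proof.* Minimize the total potential with each pair confined to its rectangle. By (a) the minimum is finite, and at the minimizer $G$ is stationary in the free variables. No pair lies on an upper side. No pair lies on a lower side either, because there the inward derivative is negative by (b) and Lemma 3.2. So the minimizer is interior, and by convexity it is $h(\nu)$. ∎

## 4. Prescribed coordinates

We prove Theorem 1.1(ii). One generator for $\gamma$ is not enough, because $E(\gamma)$ overcharges oscillations that take place far above $\min\gamma$. We therefore use one generator for each dyadic range of values. Put $\gamma_0=\min\gamma$, $\Gamma=\max\gamma$, $V=V(\gamma)$ and $L=\lfloor\log_2K\rfloor+1$.

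**Lemma 4.1.** *There are absolutely continuous functions $\theta^{(l)}\le\Gamma$, $0\le l<L$, with $\min_l\theta^{(l)}=\gamma$ and $E(\theta^{(l)})\le CLV$.*

*Proof.* Fix $l$, and put $g=\gamma/(2^l\gamma_0)$ and $Z=\{t:g(t)\le2\}$. The set $Z$ is closed and nonempty. For each component $I$ of $[1,2]\setminus Z$, let $V_I$ be the supremum defining $V$, restricted to points of the closure of $I$. Then $\sum_IV_I\le V$.

Define a Lipschitz function by $\tau=0$ on $Z$ and $\tau(t)=V_I\operatorname{dist}(t,Z)$ on $I$. A point of $Z$ nearest to $t\in I$ is an endpoint of $I$ at which $g=2$. Hence $g(t)/2-2\le\Delta(g(t),2)\le\tau(t)$, that is, $g\le4+2\tau$. Put

$$\tilde g=\min\{\max\{g,1\},4\},\qquad f=\min\{\tilde g+2\tau,\ K/2^l\},\qquad \theta^{(l)}=2^l\gamma_0f .$$

Then $\theta^{(l)}\le\Gamma$, $\min f=1$ and $f\ge g$, with equality where $1\le g\le2$. Every $t$ has $1\le g(t)\le2$ for some $l$, so $\min_l\theta^{(l)}=\gamma$.

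Almost everywhere, either $f'=0$, or $2\tau<K$ and

$$\frac{f'^2}f\le2\tilde g'^2+\frac{8\tau'^2}{1+2\tau}.$$

Here $|\tilde g'|\le4|\gamma'/\gamma|$, and $\tau'=0$ almost everywhere on $Z$. On $I$ the function $\tau$ has at most two linear pieces, with slopes $\pm V_I$. So the integral of $\tau'^2/(1+2\tau)$ over $I\cap\{2\tau<K\}$ is at most $V_I\log(1+K)$. By (1.2),

$$E(\theta^{(l)})=\frac14\int_1^2\frac{f'^2}f\le8V+2V\log(1+K).\qquad∎$$

It remains to make one coordinate follow the minimum of these functions. Put

$$\eta=\delta/2,\qquad P=\lceil L/\eta\rceil+1,\qquad H=16(P+L)\Gamma,\qquad N=\lceil3H\rceil .$$

For each $l$ take a generator for $\theta^{(l)}$ with $\sigma=2$, accuracy $\eta$ and $R=4L$. Call its output $\xi_l$ and write $v_l=2\nu+\xi_l$. With free variables $z$ and $h_0$, add the following forms:

- $P$ copies of $X=\nu+z$, one of which is $x_1$;
- the forms $v_l-X=\nu+\xi_l-z$ for $0\le l<L$;
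- the form $U=\nu+Hh_0-Pz-\sum_l(\xi_l-z)$;
- $N$ copies of $\nu+h_0$.

The first three groups sum to $(P+L+1)\nu+Hh_0$, so $z$ and the outputs enter $G$ only through logarithms. The last group is the mechanism of [4], in which many moderate coordinates support a large one.

We check the hypotheses of Lemma 3.3. Suppose that $|v_l-\theta^{(l)}|\le\eta\theta^{(l)}$ for all $l$. Condition (a) holds with $X$ small and $h_0$ large. At a stationary point, the equation for $h_0$ gives

$$\frac1{\nu+h_0}=1+\frac HN\Big(1-\frac1U\Big)\le\frac43,$$

so $h_0\ge1/4$. Since $0<X<v_l\le2\Gamma$, it follows that

$$U\ge H/4-2(P+L)\Gamma=2(P+L)\Gamma .$$

The equation for $z$ is $\sum_l(v_l-X)^{-1}=P/X-(P-L)/U$. As $0\le(P-L)/U\le1/X$, we obtain

$$\frac{P-1}X\le\sum_l\frac1{v_l-X}\le\frac PX. \tag{4.1}$$

The right inequality gives $v_l\le(P+1)(v_l-X)$. Therefore

$$\Big|\frac{\partial G}{\partial\xi_l}\Big|=\Big|\frac1U-\frac1{v_l-X}\Big|\le\frac{P+1}{v_l}\le\frac{2(P+1)}{\min\theta^{(l)}}\le\frac{4L}{\eta\min\theta^{(l)}},$$

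which is (b).

On the path, $v=\min_lv_l$ thus satisfies $|v-\gamma|\le\eta\gamma$. The left inequality in (4.1) gives $0<v-X\le LX/(P-1)\le\eta X$. Hence $(1-2\eta)\gamma\le X\le(1+\eta)\gamma$, as required. The number of forms is at most

$$L\cdot CL\delta^{-2}\big(1+LV+a/\gamma_0\big)+P+L+1+N\le C\delta^{-2}L^3\Phi(\gamma).$$

This proves (ii).

For (iii), take the direct sum of the problems constructed for $\gamma_1,\dots,\gamma_k$. Each function $\gamma_i+\nu/\gamma_i$ varies by a factor of at most $2K$ on $J$, and $\sum_iV(\gamma_i)\le KV(\gamma)$ by (1.2). Hence $\sum_i\Phi(\gamma_i)\le2K\Phi(\gamma)$, and Theorem 1.1 is proved.

## 5. Oscillation of $\kappa$

We first note that any fixed profile above 1 can be approximated.

**Proposition 5.1.** *Let $f\ge1$ be continuous on $J$ and let $\varepsilon>0$. For all large $n$ there is an admissible problem with $n$ variables and $|\kappa-f|\le\varepsilon$ on $J$.*

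*Proof.* We may assume that $f$ is smooth. Let $\theta=\sqrt{n(2f^2-1-\nu^2)}$, and note that $E(\theta)$ does not depend on $n$. Take a generator for $\theta$ with $\sigma=1$, $R=\lceil\theta_0\rceil$ and a fixed accuracy $\delta$. Add the form $x_1=\nu+\xi$. For large $n$ we have $|\partial G/\partial\xi|=|1-1/x_1|\le1$, so Lemma 3.3 gives $|x_1-\theta|\le\delta\theta$.

The generator has $O(\sqrt n)$ forms, with a constant depending on $f$ and $\delta$. By Lemma 3.1 they contribute $O(\sqrt n)$ to $\|x\|^2+\|s\|^2$. After padding to $n$ variables,

$$2n\kappa^2=x_1^2+n(1+\nu^2)+O(\sqrt n).$$

Now take $\delta$ small and then $n$ large. ∎

For rapid oscillations this argument fails, because the generator's own coordinates become too large. To prove the lower bound in Theorem 1.2 we use generators only to make a slowly moving clock. The clock throws $r$ switches in turn, and each switch reverses the force on $x_1$. The switches are scaled so that neither their primal nor their dual coordinates contribute much to $\kappa$.

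**The construction.** We first fix a small absolute constant $\varepsilon$, and then take $c_0$ sufficiently small. The constants in $O(\cdot)$ below depend on neither. Let $r$ be the least odd integer that is at least $c_0\sqrt n\,\alpha/\beta$, and put

$$R=\lfloor\varepsilon n\rfloor,\qquad P=\lceil72\beta^2/\alpha^2\rceil,\qquad H=3\beta\sqrt n,\qquad\lambda=\sqrt{P/r}.$$

The hypotheses give $n\ge4/c_0^2$ and $r\le3c_0\sqrt n\,\alpha/\beta$. For small $c_0$ we therefore have

$$Pr^2+H\le\varepsilon R,\qquad P\le\varepsilon H. \tag{5.1}$$

Take generators for the functions $1$ and $t$, with $\sigma=0$, $\delta=1/20$ and this $R$. Call their outputs $\xi_1$ and $\xi_2$. Introduce free variables $z,u_1,\dots,u_r$, and put

$$\tau_j=\frac54+\frac j{2(r+1)},\qquad w_j=16(r+1)(\xi_2-\tau_j\xi_1)+(-1)^jz .$$

The further forms are:

- $x_1=\nu+Hz$;
- $P$ copies of $\nu+H(\xi_1-z)/P$;
- the switches $\nu+\lambda(u_j+w_j)$ and $\nu+\lambda(u_j-w_j)$ for $1\le j\le r$;
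- $R$ copies of $Q=(1+\nu)/2-(16P/R)\sum_ju_j$.

There are $O(R)$ forms in all. For small $\varepsilon$ this is at most $n$, and we pad the list to length $n$.

**The stationarity equations.** Suppose that the outputs satisfy (3.1). Write

$$X=z+\nu/H,\qquad Y=\xi_1-z+P\nu/H,\qquad U_j=u_j+\nu/\lambda .$$

The forms in the first three groups equal $HX$, $HY/P$ and $\lambda(U_j\pm w_j)$. By (5.1), $0.9\le X+Y\le1.1$. When $X,Y>0$ we therefore have $|z|\le2$ and $|w_j|\le34r$. The choice $z=1/2$, $u_j=|w_j|$ makes all further forms positive, so condition (a) of Lemma 3.3 holds.

Stationarity in $u_j$ means that

$$\frac1{U_j+w_j}+\frac1{U_j-w_j}=W,\qquad\text{where }W=2\lambda+16P\Big(\frac1Q-1\Big). \tag{5.2}$$

Thus $U_j=\big(1+\sqrt{1+W^2w_j^2}\,\big)/W$. Since $u_j>-\nu/\lambda$, (5.1) gives $Q\le3/4+8\varepsilon\le4/5$, and hence $W\ge4P$. Then $U_j\le35r$, so $Q\ge1/2-560\varepsilon\ge1/3$. Altogether,

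$$4P\le W\le34P,\qquad 1/W\le U_j\pm w_j\le69r. \tag{5.3}$$

By (5.2), the derivative of the potential of the $j$th pair of switch forms with respect to $w_j$ is

$$\frac{Ww_j}{U_j}=W\chi(Ww_j),\qquad\text{where }\chi(u)=\frac u{1+\sqrt{1+u^2}}.$$

The function $\chi$ is odd and increasing, and $0<1-\chi(u)\le1/u$ for $u>0$. Stationarity in $z$ now reads

$$\frac1X-\frac PY=W\sum_{j=1}^r(-1)^j\chi(Ww_j). \tag{5.4}$$

Either $Y\ge0.4$, or $X\ge1/2$ and then (5.4) gives $P/Y\le2+rW$. In both cases $P/Y=O(Pr)$. Consequently

$$\Big|\frac{\partial G}{\partial\xi_1}\Big|+\Big|\frac{\partial G}{\partial\xi_2}\Big|\le H+\frac PY+48(r+1)rW=O(H+Pr^2)=O(\varepsilon R).$$

For small $\varepsilon$ this is condition (b). So (3.1) and (5.2)–(5.4) hold on the path throughout $J$.

**The crossings.** The ratio $\xi_2/\xi_1$ is continuous in $\nu$. It is below $5/4$ at $t=1$ and above $7/4$ at $t=2$. For $0\le l\le r$, let $\nu_l$ be the least point of $J$ at which it equals $5/4+(l+\frac12)/(2(r+1))$. Then $\nu_0<\dots<\nu_r$, and at $\nu_l$

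$$w_j=8\xi_1\big(l+\tfrac12-j\big)+(-1)^jz .$$

This sequence decreases in $j$. It is at least 1 for $j\le l$ and at most $-1$ for $j>l$.

If each $\chi(Ww_j)$ is replaced by its sign, the sum in (5.4) becomes $(-1)^l$, because $r$ is odd. The error consists of two alternating sums whose terms are monotone in absolute value and at most $1/W$. Hence

$$\Big|\frac1X-\frac PY-(-1)^lW\Big|\le2\quad\text{at }\nu_l. \tag{5.5}$$

Let $l$ be odd. Then $P/Y\ge W-2\ge3P$, so $Y\le1/3$ and $X\ge1/2$. Thus $x_1\ge H/2>\beta\sqrt{2n}$, and $\kappa(\nu_l)>\beta$.

Let $l$ be even. Then $1/X\ge3P$, so $Y\ge1/2$, and (5.5) gives $1/X\le37P$. We estimate $\|x\|^2+\|s\|^2$ group by group.

- The primal coordinates of the first two groups contribute $H^2X^2+H^2Y^2/P\le2H^2/P\le\alpha^2n/4$.
- Their $P+1$ dual coordinates are each at most $37P/H\le1$.
- By (5.3), every primal and dual switch coordinate is $O(\sqrt{Pr})$. The switches therefore contribute $O(Pr^2)$.
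- The generators and the copies of $Q$ contribute $O(R)$, by Lemma 3.1 applied before padding.
- The padding contributes at most $n(1+\nu^2)\le5n/4$.

The total is at most $\alpha^2n/4+5n/4+O(\varepsilon n)<2\alpha^2n$, so $\kappa(\nu_l)<\alpha$. Thus $\kappa$ crosses $[\alpha,\beta]$ $r$ times, and Theorem 1.2 is proved.

Our results concern a single halving of $\nu$. We have not determined whether the logarithmic factor in Theorem 1.1(ii) is needed, and we do not claim that the dependence on $\delta$, or on $K$ in part (iii), is optimal.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[2] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.*, 21(5):851–865, 2006.

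[3] J. C. Gilbert, C. C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Math. Program.*, 103(1):63–94, 2005.

[4] G. Gu and C. Roos. Counter example to a conjecture on infeasible interior-point methods. Preprint, Optimization Online, 2008.

[5] A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control*, 60(4):1064–1069, 2015.

[6] F. Riesz and B. Sz.-Nagy. *Functional Analysis.* Ungar, New York, 1955.

[7] C. Roos. A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM J. Optim.*, 16(4):1110–1136, 2006.

[8] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, 1970.

[9] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74(1):79–120, 1996.
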